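\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\def\R{\mathbb R}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\cA{\mathcal A}
\def\cS{\mathcal S}
\def\cE{\mathcal E}
\def\cW{\mathcal W}
\def\fG{\mathfrak G}
\def\eps{\epsilon}
\def\hb{\widehat\beta}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\FI}{FI}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Transfer Learning with Quantile Regression:\\ Faster Rates by Adapting to the Error Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transfer learning improves a high-dimensional quantile regression at a target population by borrowing data from similar sources. We consider the model of Jin, Yan, Aseltine and Chen, in which the features are Gaussian and the errors are independent of the features. Their convergence rate and its later refinements use an error distribution only near one quantile. We show that this can lose a polynomial factor. We develop a polynomial-time estimator that needs no knowledge of the error distributions, the sparsity or the similarity level, and we bound its error with no condition on the error distributions. The bound recovers the known rate, without its covariance heterogeneity factor, and is faster whenever the errors have a sufficiently sharp boundary. For example, with sparsity $s$, dimension $p$, total sample size $N$, target sample size $n_0$, contrasts of $\ell_1$ norm at most $d$ and finitely many sources, uniform or exponential errors turn the terms $s\log p/N$ and $d(\log p/n_0)^{1/2}$ of the squared error into $(s\log p/N)^2$ and $(d^2\log p/n_0)^{2/3}$. With finitely many sources, the estimator is optimal up to a constant for every collection of log-concave error distributions, even among estimators that know these distributions. We also find the optimal rate for a growing number of comparable sources, where an additional term appears.
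\end{abstract}

\section{Introduction}\label{sec:intro}

Quantile regression \citep{KB} is a standard choice when the outcome is skewed or heavy-tailed, as loads, durations and costs often are. The population of interest may supply few observations relative to the number of features, while related populations supply many. Transfer learning aims to use these sources although their features, coefficients and errors may all differ from those of the target.

\citet{Jin} studied this problem with Gaussian features and errors independent of the features, building on the fusion and debiasing scheme of \citet{LCL} and \citet{TF}. Suppose the target coefficient is $s$-sparse and a bounded number of sources lie within $\ell_1$ distance $d$ of it. Their main result, Theorem 4.1, bounds the squared estimation error by a multiple of
\begin{equation}\label{eq:old}
\frac{sL}{N}+\frac{sL}{n_0}\wedge C_\Sigma d\sqrt{\frac{L}{n_0}}\wedge (C_\Sigma d)^2 .
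\end{equation}
Here $n_0$ and $N$ are the target and total sample sizes, $L$ stands for a logarithm of the dimension and sample size, and $C_\Sigma\ge1$ measures the differences among the feature covariances. \citet{HWW} and \citet{ZZ} analyzed pooled and smoothed quantile losses. Estimating the contrasts jointly with the common coefficient removes $C_\Sigma$, as shown by \citet{LZCL} and \citet{He} for mean regression and by \citet{Bai} for quantile regression. The last paper also tracks each error density at the quantile of interest and gives a minimax lower bound. Recently, \citet{Xing} proposed selecting and reweighting individual source observations. For fixed error distributions, none of these upper bounds is of smaller order than $s\log p/N$.

With $C_\Sigma=1$, the rate \eqref{eq:old} is optimal for Gaussian errors \citep{LCL}. This leaves open what is possible for the other error distributions that the model allows. In a single regression, a sharp boundary of the error density permits estimation faster than root-$n$ \citep{Smith,Chern}, and \citet{YN} exploited this for uniform errors in high dimensions. Adaptation to an unknown error shape has been studied for a location parameter by \citet{KXZ} and \citet{CV}, and for regression by \citet{BBS} through $\rho$-estimators, which come without an efficient algorithm. We are not aware of corresponding results for transfer learning.

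We propose a procedure that adapts to the error distributions of the target and the sources, and we improve Theorem 4.1 of \citet{Jin} in three ways. First, our bound holds for arbitrary error distributions. It implies \eqref{eq:old} with $C_\Sigma=1$, and needs neither sparse sources nor an irrepresentable condition. Second, it is polynomially smaller than \eqref{eq:old} for common distributions that satisfy the assumptions of that theorem. Third, we give an explicit formula for the optimal rate as a function of log-concave error distributions, with matching logarithmic factors. The formula is attained for a bounded number of arbitrary log-concave sources, and for any number of comparable sources that are on average as informative as the target.

Several ingredients come from earlier work. Our loss is a blockwise form of composite quantile regression \citep{ZY}, whose use in transfer learning was suggested by \citet{Jin}. It is related to rank dispersions \citep{Jaeckel}, and its first level is an incomplete version of the pairwise loss of \citet{Wang}. We fit the contrasts jointly as in \citet{He}, and select among fits by pairwise tests as in \citet{Birge}. The analysis uses the comparison inequality of \citet{Gordon} in the manner of \citet{TOH}.

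Section~\ref{sec:model} describes the model, and Section~\ref{sec:method} the estimator. Section~\ref{sec:theory} states the upper and lower bounds. Section~\ref{sec:disc} discusses what remains open. Proofs are in the Appendix.

\section{Transfer Learning Setup}\label{sec:model}

We write $\|v\|_0$, $\|v\|_1$, $\|v\|$ and $\|v\|_\infty$ for the $\ell_0$, $\ell_1$, $\ell_2$ and maximum norms, and $a\vee b$ and $a\wedge b$ for the maximum and minimum. The letters $c$ and $C$ denote positive constants whose values may change between lines, and $a\asymp b$ means $cb\le a\le Cb$.

The target has index $0$. As in the oracle setting of \citet{Jin}, the informative set is given, and we label it $\cA=\{1,\dots,K\}$. Site $k$ has $n_k\ge4$ i.i.d.\ observations from
\begin{equation}\label{eq:model}
y^{(k)}=x^{(k)\top}\beta^{(k)}+\eps^{(k)},\qquad k=0,\dots,K,
\end{equation}
where $x^{(k)}\in\R^p$, and $\eps^{(k)}$ is independent of $x^{(k)}$ with distribution function $F_k$. Zero is a $\tau$th quantile of $F_k$, so $x^\top\beta^{(k)}$ is a conditional $\tau$th quantile of the outcome. The sites are independent. We set
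\[
\delta^{(k)}=\beta^{(k)}-\beta^{(0)},\qquad N=\sum_{k=0}^Kn_k,\qquad L=\log(pN).
\]

The task is to estimate $\beta^{(0)}$. The usual estimators are based on the check loss $\rho_\tau(u)=u\{\tau-1(u\le0)\}$. Under \eqref{eq:model}, however, all conditional quantiles at a site have the same slope. Any level can therefore be used to estimate it, and the best levels depend on the unknown $F_k$.

\section{Estimation Procedure via Transfer Learning}\label{sec:method}

\subsection{Blockwise Composite Quantile Loss}

For a block of $m\ge2$ residuals,
\[
\min_\alpha\sum_{i=1}^m\rho_{1/m}(e_i-\alpha)+\min_\alpha\sum_{i=1}^m\rho_{1-1/m}(e_i-\alpha)=\max_ie_i-\min_ie_i .
\]
The range of a block is thus a quantile loss at the levels $1/m$ and $1-1/m$ with free intercepts. We combine ranges over dyadic block sizes.

Split the data of each site into a training half and a validation half, each of size $\lfloor n_k/2\rfloor$. At level $j\ge1$, cut a half into $m_{kj}=\lfloor n_k/2^{j+1}\rfloor$ consecutive blocks of size $2^j$, starting from its first observation and ignoring any remainder. The blocks of different levels are nested.

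Let $\fG=\{\{1\},\dots,\{K\},\cA\}$. A \emph{group} is a member of $\fG$ or the set $\{0\}$. For a group $\cS$, let $m_{\cS j}=\sum_{k\in\cS}m_{kj}$, and let $J$ be the last level with $m_{\cS j}\ge1$. Define the set of weights
\[
\cW_\cS=\Big\{\omega:\ \omega_j=\sqrt{\nu_j/(2J)},\ \ \nu_1,\dots,\nu_J\text{ positive integers},\ \sum_j\nu_j\le2J\Big\}.
\]
It has $\binom{2J}{J}\le N^2$ elements. For residual vectors $e=(e_k)_{k\in\cS}$, the loss is
\begin{equation}\label{eq:loss}
\Phi_{\cS,\omega}(e)=\sum_{j=1}^J\frac{\omega_j}{\sqrt{m_{\cS j}}}\sum_{B}\Big(\max_{i\in B}e_i-\min_{i\in B}e_i\Big),
\end{equation}
where the inner sum is over the level-$j$ blocks of all sites in $\cS$.

\subsection{Procedure with Known Informative Set}

Let $(X_k,y_k)$ and $(X_k',y_k')$ be the training and validation data of site $k$. The only tuning parameter is $\lambda=A\sqrt L$, where $A$ is a constant. Ties are broken by a fixed rule.

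\medskip\noindent{\bf Step 1 (Fusion learning):} For every group $\cS$, every $\omega\in\cW_\cS$, and every $\gamma$ that is either $\infty$ or a power of two in $[1,16pN]$, solve
\begin{equation}\label{eq:fusion}
\min_{b,(\delta_k)}\ \Phi_{\cS,\omega}\big((y_k-X_k(b+\delta_k))_{k\in\cS}\big)+\lambda\Big(\|b\|_1+\gamma\max_{k\in\cS}\|\delta_k\|_1\Big).
\end{equation}
The choice $\gamma=\infty$ forces $\delta_k=0$. Each resulting $b$ is a candidate.

\medskip\noindent{\bf Step 2 (Debiasing):} For every $b$ from Step 1 and every $\omega\in\cW_{\{0\}}$, solve
\begin{equation}\label{eq:debias}
\min_\delta\ \Phi_{\{0\},\omega}\big(y_0-X_0(b+\delta)\big)+\lambda\|\delta\|_1,
\end{equation}
and add $b+\delta$ to the candidates.

\medskip\noindent{\bf Step 3 (Selection):} Say that $b'$ \emph{beats $b$ on the sources} if
\begin{equation}\label{eq:test}
\Phi_{\cS,\omega}\big((y_k'-X_k'b)_{k\in\cS}\big)-\Phi_{\cS,\omega}\big((y_k'-X_k'b')_{k\in\cS}\big)>\lambda\|b-b'\|
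\end{equation}
for some $\cS\in\fG$ and $\omega\in\cW_\cS$. Let $D(b)$ be the largest distance from $b$ to a candidate that beats it, with $D(b)=0$ if there is none. Let $\widehat b_\cA$ be a candidate minimizing $D$. Define \emph{beating on the target} and the candidate $\widehat b_0$ in the same way, using only $\cS=\{0\}$.

\medskip\noindent{\bf Step 4 (Final comparison):} Set $\hb=\widehat b_0$ if $\widehat b_0$ beats $\widehat b_\cA$ on the target, and $\hb=\widehat b_\cA$ otherwise.

\medskip
Step 4 favors the choice of the sources because, when $d$ is small, they can separate candidates that the target cannot. Problems \eqref{eq:fusion} and \eqref{eq:debias} are linear programs, and there are $O(KN^4L)$ of them. The procedure therefore runs in polynomial time. It estimates no density and does not use $s$ or $d$.

\section{Theoretical Analysis}\label{sec:theory}

The upper bound uses two assumptions.

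\begin{assumption}[Sparsity and similarity]\label{A1}
For an integer $1\le s\le p$ and some $d\ge0$, we have $\|\beta^{(0)}\|_0\le s$ and $\max_{k\in\cA}\|\delta^{(k)}\|_1\le d$.
\end{assumption}

\begin{assumption}[Feature distributions]\label{A2}
For a constant $\kappa\ge1$ and all $k$, we have $x^{(k)}\sim N(0,\Sigma_k)$, with the eigenvalues of $\Sigma_k$ in $[\kappa^{-2},\kappa^2]$.
\end{assumption}

Both are assumed by \citet{Jin}. Their theorem also requires a Lipschitz error density that is positive at zero, an irrepresentable condition, sparsity of smaller order than $n_k^{1/3}$ at every site, and bounded $K$.

In our bound, the errors enter through the following quantity. Let $\pi_{kj}(r)$ be the probability that, among $2^j$ independent draws from $F_k$, the two largest or the two smallest differ by at most $r$. The information of a group at resolution $r$ is
\begin{equation}\label{eq:info}
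I_\cS(r)=\sum_{j=1}^J\frac1{m_{\cS j}}\Big\{\sum_{k\in\cS}m_{kj}\pi_{kj}(r)\Big\}^2 .
\end{equation}
For a single site, this is $I_k(r)=\sum_jm_{kj}\pi_{kj}(r)^2$.

\begin{theorem}[Convergence rate under arbitrary errors]\label{thm:upper}
Suppose Assumptions \ref{A1} and \ref{A2} hold, and let $A$ exceed a constant depending only on $\kappa$. There are $C_0$ and $C$, depending only on $\kappa$ and $A$, such that
\[
\P\big(\|\hb-\beta^{(0)}\|\le Cr\big)\ge1-\frac C{pN}
\]
for every $r>0$ that satisfies one of the following conditions:
\begin{enumerate}
\item[(i)] $I_0(r)\ge C_0sL$;
\item[(ii)] $d\le r$, and $I_\cS(r)\ge C_0sL$ for some $\cS\in\fG$;
\item[(iii)] $d>r$, $I_0(r)\ge C_0Ld^2/r^2$, and $I_\cS(r)\ge C_0L(s+|\cS|d^2/r^2)$ for some $\cS\in\fG$.
\end{enumerate}
\end{theorem}

Condition (i) does not involve the sources, so the target-only rate holds however large $d$ is. Blocks of size two are already enough to recover \eqref{eq:old}.

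\begin{corollary}[The known rate]\label{cor:old}
In Theorem \ref{thm:upper}, suppose that $\P(|\eps^{(k)}|\le\kappa)\ge1/\kappa$ for all $k$. Let $n_*=n_0\wedge\{N/(K+1)\}$ and
\[
\Delta=\frac{sL}N+\frac{sL}{n_0}\wedge d\sqrt{\frac L{n_*}}\wedge d^2 .
\]
If $\Delta\le c$, then $\|\hb-\beta^{(0)}\|^2\le C\Delta$ with probability at least $1-C/(pN)$.
\end{corollary}

The condition on the errors follows from the density assumption of \citet{Jin}, and $n_*\asymp n_0$ for bounded $K$. The corollary therefore gives their estimation rate with $C_\Sigma$ replaced by one, as long as $\log N=O\{\log(p\vee n_0)\}$ so that the logarithms agree. Their in-sample prediction bound also follows if $s$ is known and $sL\le n_0$. Indeed, keeping the $s$ largest entries of $\hb$ at most doubles its error, and the $2s$-sparse eigenvalues of the target sample covariance are bounded with high probability.

Theorem \ref{thm:upper} can give much more. For instance, if $F_0$ has an atom of fixed mass, then $I_0(r)\ge cn_0$ for all $r>0$, and $\hb=\beta^{(0)}$ with high probability once $n_0\ge CsL$. We now show that the theorem is sharp for log-concave errors.

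\begin{assumption}[Log-concave errors]\label{A3}
Each $F_k$ has a log-concave density $f_k$. Moreover, $p\ge s^2\vee2^{16}$, $N\le p^\kappa$, and $n_k\ge C_*sL$ for all $k$, where $C_*$ is a sufficiently large constant depending on $\kappa$ and $A$.
\end{assumption}

Define the two-sided hazard at quantile level $u$, and its integrated form, by
\[
h_k(u)=\frac{f_k(F_k^{-1}(u))}{u\wedge(1-u)},\qquad
H_k(r)=n_k\int_{1/n_k}^{1-1/n_k}\{1\wedge rh_k(u)\}^2\,du .
\]
Put $\bar h_k(u)=h_k(u)\vee h_k(1-u)$. The rate will be $r_*=r_1\vee r_2$, where
\begin{equation}\label{eq:rstar}
\begin{split}
r_1&=\inf\Big\{r>0:\sum_{k=0}^KH_k(r)\ge sL\Big\},\\
r_2&=d\wedge\inf\Big\{r>0:H_0(r)\ge L\Big(s\wedge\frac{d^2}{r^2}\Big)\Big\}.
\end{split}
\end{equation}
The radius $r_1$ is the cost of learning a common sparse vector from all sites. The radius $r_2$ is the cost of learning the contrast from the target.

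For $0\le\xi<1$, let $F_k^\xi$ be $F_k$ conditioned to lie between its quantiles of levels $\tau\xi$ and $1-(1-\tau)\xi$. This trimmed distribution is log-concave, has $\tau$th quantile zero, and is at total variation distance $\xi$ from $F_k$. We use trimming levels $\xi_k\in[0,2/n_k]$, which affect at most two observations per site on average.

\begin{theorem}[Optimal rate for given error distributions]\label{thm:minimax}
Fix $F_0,\dots,F_K$ satisfying Assumption \ref{A3}. The constants below depend only on $\kappa$, $A$ and $\tau$.
\begin{enumerate}
\item[(a)] Let $\widetilde\beta$ be any estimator, possibly depending on $F_0,\dots,F_K$, $s$ and $d$. There are coefficients satisfying Assumption \ref{A1} and levels $\xi_k\in[0,2/n_k]$ such that, with standard Gaussian features and errors from $F_k^{\xi_k}$,
\[
\P\big(\|\widetilde\beta-\beta^{(0)}\|\ge cr_*\big)\ge1/2 .
\]
If $K\le\kappa sL$, this holds with all $\xi_k=0$.
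\item[(b)] Suppose that either $K\le\kappa$, or
\begin{equation}\label{eq:comp}
\bar h_k\le\kappa\bar h_{k'}\ \text{ for all }k,k'\in\cA
\qquad\text{and}\qquad
H_0(r_*)\le\frac\kappa K\sum_{k\in\cA}H_k(r_*).
\end{equation}
Then, under Assumptions \ref{A1} and \ref{A2} and with errors from $F_k^{\xi_k}$ for any $\xi_k\in[0,2/n_k]$,
\[
\P\big(\|\hb-\beta^{(0)}\|\le Cr_*\big)\ge1-C/(pN).
\]
\end{enumerate}
\end{theorem}

For bounded $K$, which is the setting of \citet{Jin}, one estimator thus attains the optimal rate for every collection of log-concave error distributions. Their shapes and scales may differ arbitrarily, and knowing them would improve only the constant. The next result evaluates the formula for errors with a sharp boundary.

\begin{corollary}[Errors with a sharp boundary]\label{cor:edge}
Suppose Assumptions \ref{A1}--\ref{A3} hold with $n_1=\dots=n_K=n\ge n_0$, where $K$ is arbitrary. Suppose $\bar h_k(u)\asymp u^{-1/\alpha}$ on $(0,1/2]$, uniformly in $k$, for a fixed $\alpha\in[1,2)$. Then the upper and lower bounds of Theorem \ref{thm:minimax} both hold, with
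\begin{equation}\label{eq:edge}
r_*^2\asymp\Big(\frac{sL}N\Big)^{2/\alpha}+\frac{sL}{Kn^{2/\alpha}}
+\Big(\frac{sL}{n_0}\Big)^{2/\alpha}\wedge\Big(\frac{d^2L}{n_0}\Big)^{2/(2+\alpha)}\wedge d^2 .
\end{equation}
\end{corollary}

Uniform, exponential and half-normal errors have $\alpha=1$. Gamma and Weibull errors with shape in $[1,2)$ have $\alpha$ equal to the shape. After centering at the $\tau$th quantile, all of them satisfy the density assumption of \citet{Jin}. Formally setting $\alpha=2$ in \eqref{eq:edge} gives \eqref{eq:old} with $C_\Sigma=1$, so every term except $d^2$ improves polynomially.

The second term of \eqref{eq:edge} exceeds the first when $K$ is of larger order than $sL$. For $\alpha=1$, the pooled part of the squared error therefore decreases like $K^{-2}$ up to about $sL$ sources, and like $K^{-1}$ afterwards. In the lower bound, this slowdown comes from uncertainty about the endpoints of each source's error distribution.

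\section{Discussion}\label{sec:disc}

We have shown that the attainable rate in model \eqref{eq:model} depends on the whole error distributions, and that a composite loss can adapt to them. The gain relies on the independence of errors and features, and our proofs use Gaussian features. Both conditions are part of the model of \citet{Jin}. Our results do not cover the heteroscedastic models treated by, for example, \citet{Bai}.

Some questions remain. The lower bound in Theorem \ref{thm:minimax} holds for every $K$, but for growing $K$ we have matched it only under \eqref{eq:comp}. Outside the log-concave class, Theorem \ref{thm:upper} is valid but need not be sharp. Finally, this study is theoretical. The number of linear programs is polynomial but large, and a practical implementation would need a shorter list of weights.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

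We use the Gaussian concentration and Sudakov--Fernique inequalities in their standard forms, together with the following result.

\begin{lemma}[Theorem 1.1 of \citealp{Gordon}]\label{lem:gordon}
Let $(U_{ia})$ and $(V_{ia})$ be finite centered Gaussian arrays. Suppose $\E U_{ia}U_{i'a'}\ge\E V_{ia}V_{i'a'}$ for all indices, with equality whenever $i=i'$. Then, for all real $t_{ia}$,
\[
\P\Big(\bigcap_i\bigcup_a\{U_{ia}\ge t_{ia}\}\Big)\ge\P\Big(\bigcap_i\bigcup_a\{V_{ia}\ge t_{ia}\}\Big).
\]
\end{lemma}

The proof has three parts. We first bound the growth of the loss away from the truth. We then show that some candidate is within $Cr$ of $\beta^{(0)}$, and finally that Steps 3 and 4 preserve this accuracy. The constant $A$ is chosen after the constants in the lemmas, and $C_0$ after $A$. When the group and weights are fixed, we write $\Phi$ for $\Phi_{\cS,\omega}$ and $m_j$ for $m_{\cS j}$.

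\begin{lemma}\label{lem:dual}
There are finite sets $\mathcal V_k$ and numbers $c_k$ with $\sum_{k\in\cS}c_k^2\le16$ such that
\[
\Phi(e)=\sum_{k\in\cS}\max_{a_k\in\mathcal V_k}a_k^\top e_k,\qquad \|a_k\|=c_k\ \text{ for all }a_k\in\mathcal V_k .
\]
In particular, $\Phi$ is convex and $4$-Lipschitz.
\end{lemma}

\begin{proof}
For a strict ordering of the observations at site $k$, let $P_j$ and $M_j$ be the sets of block maxima and block minima at level $j$. Let $\mathcal V_k$ consist of the vectors $a_k=\sum_j\omega_jm_j^{-1/2}(1_{P_j}-1_{M_j})$ over all orderings. The inner product $a_k^\top e_k$ is at most the contribution of site $k$ to \eqref{eq:loss}, with equality for an ordering consistent with $e_k$.

Since the blocks are nested, $P_1\supseteq P_2\supseteq\cdots$ and $M_1\supseteq M_2\supseteq\cdots$. Also $P_1\cap M_1=\emptyset$. Hence
\[
\|a_k\|^2=2\sum_{j,j'}\omega_j\omega_{j'}\frac{m_{k,j\vee j'}}{\sqrt{m_jm_{j'}}}=:c_k^2
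\]
for every ordering. As $m_{j+1}\le m_j/2$ and $\|\omega\|\le1$, we get $\sum_kc_k^2\le2\sum_{j,j'}\omega_j\omega_{j'}2^{-|j-j'|/2}\le12$.
\end{proof}

Let $\eps$ collect the errors in one half of the data of $\cS$. For an independent standard Gaussian vector $g$, define
\[
\cE(\sigma)=\E_g\Phi(\eps+\sigma g)-\Phi(\eps),\qquad\sigma\ge0 .
\]
This function is nonnegative and convex, and $\cE(0)=0$. Thus $\cE(\sigma)/\sigma$ is nondecreasing. By Jensen's inequality, $\E_g\Phi((\eps_k+\sigma_kg_k)_k)$ is nondecreasing in each $\sigma_k\ge0$.

\begin{lemma}\label{lem:curv}
Let $r>0$ and $I_\cS(r)\ge128L$. There is a nonrandom $\omega\in\cW_\cS$ such that, with probability at least $1-e^{-L}$,
\[
\cE(\sigma)\ge c\sigma\sqrt{I_\cS(r)}\qquad\text{for all }\sigma\ge r .
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, the maximum and the negative minimum of every block each contribute a nonnegative amount to $\cE(r)$. If the two largest errors in a block differ by at most $r$, then
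\[
\E_g\max_i(\eps_i+rg_i)-\max_i\eps_i\ge r\,\E(g_2-g_1-1)_+=cr,
\]
and the same holds for the two smallest. Let $Y_j$ count the level-$j$ blocks with either property. Then $\cE(r)\ge cr\sum_j\omega_jY_j/\sqrt{m_j}$.

Write $\mu_j=\E Y_j$ and $I=I_\cS(r)=\sum_j\mu_j^2/m_j$. The choice $\nu_j=1+\lfloor J\mu_j^2/(m_jI)\rfloor$ defines $\omega\in\cW_\cS$ with $\omega_j\ge\mu_j/\sqrt{2m_jI}$. Each $Y_j$ is a sum of independent indicators. By Chernoff's bound, with probability at least $1-Je^{-2L}$, we have $Y_j\ge\mu_j/2$ at all levels with $\mu_j\ge16L$. Since $m_{j+1}\le m_j/2$, the remaining levels contribute at most
\[
\sum_j m_j\wedge\frac{(16L)^2}{m_j}\le64L\le I/2
\]
to $I$. Therefore $\cE(r)\ge cr\sqrt I$, and monotonicity of $\cE(\sigma)/\sigma$ completes the proof.
\end{proof}

For the next lemma, write $|z|_k=\|\Sigma_k^{1/2}z\|$. Fix $\sigma>0$ and nonrandom offsets $z_k^\circ$ with $|z_k^\circ|_k\le\sigma/2$. For $\theta=(u,(v_k)_{k\in\cS})$, put $z_k=z_k^\circ+u+v_k$ and
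\[
G(\theta)=\Phi\big((\eps_k-X_kz_k)_k\big)-\Phi(\eps),\qquad
\Omega(\theta)=\sigma+\|u\|_1+\sqrt{|\cS|}\max_k\|v_k\|_1 .
\]

\begin{lemma}\label{lem:unif}
There is $C_1=C_1(\kappa)$ such that, conditionally on $\eps$, with probability at least $1-Ce^{-L}$,
\begin{align}
G(0)&\le\cE(\sigma)/2+C_1\sqrt L\,\sigma,\label{eq:Ga}\\
G(\theta)&\ge-C_1\sqrt L\,\Omega(\theta)&&\text{for all }\theta,\label{eq:Gb}\\
G(\theta)&\ge\cE(\sigma)-C_1\sqrt L\,\Omega(\theta)&&\text{for all }\theta\text{ with }\min_k|z_k|_k\ge\sigma.\label{eq:Gc}
\end{align}
\end{lemma}

\begin{proof}
The mean of $G(0)$ is at most $\cE(\sigma/2)\le\cE(\sigma)/2$, so \eqref{eq:Ga} follows from Gaussian concentration.

Put $\tilde z_k=\Sigma_k^{1/2}z_k$, and let $\zeta_k\sim N(0,I_p)$ and $\eta_k\sim N(0,1)$ be independent. We claim that, with probability at least $1-Ce^{-L}$,
\begin{equation}\label{eq:lin}
\Big|\sum_kc_k\zeta_k^\top\tilde z_k\Big|+\Big|\sum_kc_k\eta_k\|\tilde z_k\|\Big|\le C\sqrt L\,\Omega(\theta)\qquad\text{for all }\theta .
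\end{equation}
Gaussian tail bounds show that $\|\sum_kc_k\Sigma_k^{1/2}\zeta_k\|_\infty$, $\max_k\|\Sigma_k^{1/2}\zeta_k\|_\infty$, $\max_k|\eta_k|$ and $\sigma^{-1}|\sum_kc_k\zeta_k^\top\Sigma_k^{1/2}z_k^\circ|$ are all at most $C\sqrt L$ with that probability. Since $\sum_kc_k\le4\sqrt{|\cS|}$, this bounds the first sum in \eqref{eq:lin}. It also bounds the change in the second sum when all $v_k$ are set to zero. What remains is $T(\sigma,u)$, where
\[
T(t,u)=\sum_kc_k\eta_k\,\big|tz_k^\circ/\sigma+u\big|_k .
\]
This Gaussian process on $\R^{p+1}$ is positively homogeneous, and its increments have standard deviation at most $C\|(t,u)-(t',u')\|$. By the Sudakov--Fernique inequality and Gaussian concentration, $|T|\le C\sqrt L$ on the unit $\ell_1$ ball with probability at least $1-2e^{-L}$. This proves \eqref{eq:lin}.

Let $a_k^*\in\mathcal V_k$ maximize $a_k^\top\eps_k$. Then $G(\theta)\ge-\sum_ka_k^{*\top}X_kz_k$. The right side has the same law, as a process, as the first sum in \eqref{eq:lin}. This gives \eqref{eq:Gb}.

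For \eqref{eq:Gc}, write $-X_kz_k=W_k\tilde z_k$ with standard Gaussian matrices $W_k$. For $a\in\prod_k\mathcal V_k$, define
\[
U_{\theta a}=\sum_k\big(a_k^\top W_k\tilde z_k+c_k\eta_k\|\tilde z_k\|\big),\qquad
V_{\theta a}=\sum_k\big(\|\tilde z_k\|a_k^\top g_k+c_k\zeta_k^\top\tilde z_k\big).
\]
Then
\[
\E U_{\theta a}U_{\theta'a'}-\E V_{\theta a}V_{\theta'a'}
=\sum_k\big(\|\tilde z_k\|\|\tilde z_k'\|-\tilde z_k^\top\tilde z_k'\big)\big(c_k^2-a_k^\top a_k'\big)\ge0,
\]
with equality if $\theta=\theta'$.

Let $\hat a_k$ maximize $a_k^\top(\eps_k+\sigma g_k)$. The optimality of $\hat a_k$ and of $a_k^*$ gives $\hat a_k^\top g_k\ge a_k^{*\top}g_k$. Hence, whenever all $\|\tilde z_k\|\ge\sigma$,
\[
\hat a^\top\eps+V_{\theta\hat a}\ge\Phi(\eps+\sigma g)+\sum_k(\|\tilde z_k\|-\sigma)a_k^{*\top}g_k+\sum_kc_k\zeta_k^\top\tilde z_k .
\]
The variables $a_k^{*\top}g_k$ are independent $N(0,c_k^2)$. By \eqref{eq:lin} and Gaussian concentration, with probability at least $1-Ce^{-L}$,
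\[
\max_a(a^\top\eps+V_{\theta a})\ge\Phi(\eps)+\cE(\sigma)-C\sqrt L\,\Omega(\theta)
\]
for all such $\theta$. Lemma \ref{lem:gordon} transfers this statement to $U$ on every finite set of $\theta$. A monotone limit over a countable dense set, and continuity, extend it to all such $\theta$. Finally,
\[
\max_a(a^\top\eps+U_{\theta a})=\Phi(\eps)+G(\theta)+\sum_kc_k\eta_k\|\tilde z_k\|,
\]
and another use of \eqref{eq:lin} proves \eqref{eq:Gc}.
\end{proof}

We now prove the theorem. Write $\err(b)=\|b-\beta^{(0)}\|$, and let $S_0$ be the support of $\beta^{(0)}$. Lemmas \ref{lem:curv} and \ref{lem:unif} are applied a bounded number of times, always with the weights supplied by Lemma \ref{lem:curv}. Their events fail with total probability at most $Ce^{-L}$, and we work on these events.

\medskip\noindent\emph{A good candidate under (i) or (ii).} Consider \eqref{eq:fusion} with $\gamma=\infty$, taking $\cS=\{0\}$ under (i). Set $z_k^\circ=\beta^{(0)}-\beta^{(k)}$, so that $\|z_k^\circ\|\le r$. Set $u=b-\beta^{(0)}$, $v_k=0$ and $\sigma=2\kappa r$.

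Suppose the solution has error greater than $R=3\kappa^2r$. By convexity, there is $u$ with $\|u\|=R$ whose objective value is at most that of $u=0$. For this $u$, we have $|z_k|_k\ge(R-r)/\kappa\ge\sigma$ for all $k$. Moreover,
\[
\|\beta^{(0)}+u\|_1-\|\beta^{(0)}\|_1\ge\|u\|_1-2\|u_{S_0}\|_1\ge\|u\|_1-2\sqrt sR .
\]
For $A\ge2C_1$, inequalities \eqref{eq:Ga} and \eqref{eq:Gc} give $\cE(\sigma)/2\le\lambda\sigma+2\lambda\sqrt sR$. For large $C_0$, this contradicts $\cE(\sigma)\ge c\sigma\sqrt{C_0sL}$. Thus the solution has error at most $R$.

\medskip\noindent\emph{A good candidate under (iii).} Let $\bar\gamma=(8\sqrt{|\cS|})\vee(\sqrt s\,r/d)$. Since $r<d$, Step 1 includes a value $\gamma\in[\bar\gamma,2\bar\gamma]$. Set $z_k^\circ=0$, $u=b-\beta^{(0)}$, $v_k=\delta_k-\delta^{(k)}$ and $\sigma=r$. Write $\bar v=\max_k\|v_k\|_1$ and $\underline z=\min_k|z_k|_k$.

Any $\theta$ whose objective value is at most that of $\theta=0$ satisfies
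\[
G(\theta)+\lambda\big(\|u\|_1-2\|u_{S_0}\|_1+\gamma\bar v-2\gamma d\big)\le0 .
\]
Since $u=z_k-v_k$ for every $k$, we have $\|u_{S_0}\|_1\le\kappa\sqrt s\,\underline z+\bar v$. Using \eqref{eq:Gb}, \eqref{eq:Gc}, $A\ge2C_1$ and $\gamma\ge8\sqrt{|\cS|}$, we obtain
\begin{equation}\label{eq:basic}
\cE(r)\,1(\underline z\ge r)+\lambda\gamma\bar v/2\le\lambda\big(r+2\kappa\sqrt s\,\underline z+2\gamma d\big).
\end{equation}
If the solution had $\underline z>r$, convexity would allow us to shrink it toward zero until $\underline z=r$. Then \eqref{eq:basic} would give $\cE(r)\le C\lambda(\sqrt s\,r+\sqrt{|\cS|}\,d)$. For large $C_0$, this contradicts $\cE(r)\ge c\sqrt{C_0L(sr^2+|\cS|d^2)}$. Hence $\underline z\le r$ at the solution. Since $\sqrt s\,r\le\gamma d$, inequality \eqref{eq:basic} now gives $\bar v\le Cd$. Taking the index $k$ that attains $\underline z$, we have
\[
b+v-\beta^{(0)}=z^\circ\qquad\text{for some }v,z^\circ\text{ with }\|v\|_1\le Cd,\quad\|z^\circ\|\le\kappa r .
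\]

The vectors $b$, $v$ and $z^\circ$ are independent of the target data, and we condition on them. Apply Lemma \ref{lem:unif} to \eqref{eq:debias} with offset $z^\circ$, with $u=\delta-v$, and with $\sigma=2\kappa^2r$. Note that $\|\delta\|_1-\|v\|_1\ge\|u\|_1-2\|v\|_1$. If the solution had $|b+\delta-\beta^{(0)}|_0\ge\sigma$, then comparison with $\delta=v$ would give $\cE(\sigma)/2\le\lambda\sigma+C\lambda d$. Since $d>r$, this contradicts $\cE(\sigma)\ge c\sigma\sqrt{C_0L}\,d/r$ for large $C_0$. Thus $\err(b+\delta)\le2\kappa^3r$.

\medskip\noindent\emph{Selection.} Put $d'=d$ for the comparisons on the sources, and $d'=0$ for those on the target. Condition on the training data and the validation errors. There are at most $e^{7L}$ candidates and at most $e^{3L}$ pairs $(\cS,\omega)$. By Gaussian concentration, with probability at least $1-Ce^{-L}$, every validation loss of every candidate $b$ is within $C\sqrt L\{\err(b)+d'\}$ of its conditional mean.

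Consider two candidates with
\begin{equation}\label{eq:far}
\err(b')\ge4\kappa^2\{\err(b)+d'\},
\end{equation}
and put $\sigma=\err(b')/(2\kappa)$. At every site involved, $|b'-\beta^{(k)}|_k\ge\sigma$ and $|b-\beta^{(k)}|_k\le\sigma/2$. Also $\err(b')/2\le\|b-b'\|\le2\err(b')$. For each $(\cS,\omega)$, the loss of $b'$ minus the loss of $b$ is therefore at least
\[
\cE(\sigma)-\cE(\sigma/2)-C\sqrt L\,\err(b')\ge\cE(\sigma)/2-C\sqrt L\,\err(b').
\]
Call the source or target comparisons \emph{informative} if one of their groups has $I_\cS(r)\ge C_0L$. Taking $A$ and then $C_0$ large, and applying Lemma \ref{lem:curv} to the validation errors, we conclude the following.
\begin{enumerate}
\item[(P1)] Under \eqref{eq:far}, $b'$ does not beat $b$.
\item[(P2)] Under \eqref{eq:far}, $b$ beats $b'$ if the comparisons are informative and $\err(b')\ge2\kappa r$.
\end{enumerate}

Let $b^*$ be the candidate found above, so that $\err(b^*)\le Cr$. By (P1), $D(b^*)\le C(r+d')$. Suppose the comparisons are informative, and let $\widehat b$ minimize $D$. If $b^*$ beats $\widehat b$, then $\|\widehat b-b^*\|\le D(\widehat b)\le D(b^*)$. If it does not, (P2) bounds $\err(\widehat b)$. In both cases $\err(\widehat b)\le C(r+d')$.

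Under (ii), the source comparisons are informative and $d\le r$, so $\err(\widehat b_\cA)\le Cr$. If Step 4 returns $\widehat b_0$ instead, (P1) on the target gives $\err(\widehat b_0)\le4\kappa^2\err(\widehat b_\cA)$. Under (i) or (iii), the target comparisons are informative, so $\err(\widehat b_0)\le Cr$. If Step 4 returns $\widehat b_\cA$ instead, (P2) gives $\err(\widehat b_\cA)\le\{4\kappa^2\err(\widehat b_0)\}\vee(2\kappa r)$. This proves the theorem.\qed

\subsection{Proof of Corollary \ref{cor:old}}

For $r\le1$, divide $[-\kappa,\kappa]$ into $\lceil2\kappa/r\rceil$ intervals of length at most $r$. By the Cauchy--Schwarz inequality, two independent errors fall in the same interval with probability at least $\kappa^{-2}/\lceil2\kappa/r\rceil$. Thus $\pi_{k1}(r)\ge cr$ and $I_\cS(r)\ge cr^2\sum_{k\in\cS}n_k$.

Take $r^2=M\Delta\le1$ for a large constant $M$. If $n_0\ge N/2$, or if the minimum in $\Delta$ equals $sL/n_0$, then (i) holds. Otherwise $I_\cA(r)\ge cNr^2\ge cMsL$, and (ii) holds if $d\le r$. In the remaining case, the minimum equals $d\sqrt{L/n_*}$, so $n_*r^2\ge M^2Ld^2/r^2$. Since $n_0\ge n_*$ and $N\ge Kn_*$, condition (iii) holds with $\cS=\cA$.\qed

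\subsection{Proof of Theorem \ref{thm:minimax}}

We show that $H_k$ bounds $I_k$ from below and bounds the mutual information from above. In the lemmas we consider one site and omit its index.

For a log-concave density, $\phi=f\circ F^{-1}$ is positive and concave on $(0,1)$, because $\phi'=(f'/f)\circ F^{-1}$ is nonincreasing; see \citet{Bobkov}. Hence $\phi(u)/u$ is nonincreasing and $\phi(u)/(1-u)$ is nondecreasing. It follows that $|\phi'|\le h$ almost everywhere, that $h$ is nonincreasing on $(0,1/2]$, and that for $w\le1/2$,
\begin{equation}\label{eq:haz}
h(u)\le\frac{2w}u\,h(w)\quad(0<u\le w),\qquad h(u)\ge\frac{h(w)}3\quad(w\le u\le3w/2).
\end{equation}
The symmetric statements hold in the upper tail. Define
\[
\bar H(r)=n\int_0^1\{1\wedge rh(u)\}^2du\le H(r)+2 .
\]

\begin{lemma}\label{lem:scale}
If $H(r)<n/2$ and $0<t\le1$, then $\bar H(tr)\le4t\bar H(r)$ and $H(tr)\le CtH(r)$. If $H(r)<1/18$, then $rh\le1$ on $[1/n,1-1/n]$.
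\end{lemma}

\begin{proof}
We have $rh(1/2)<1$, since otherwise $H(r)=n-2\ge n/2$. Where $rh\le1$, replacing $r$ by $tr$ multiplies the integrand by $t^2$. The rest of the lower half is either empty or an interval $(0,w)$ with $rh(w)=1$. It contributes $nw$ to $\bar H(r)$. By \eqref{eq:haz}, its contribution to $\bar H(tr)$ is at most
\[
n\int_0^w\{1\wedge(2tw/u)\}^2du\le4tnw .
\]
If $w<1/n$, this interval does not enter $H$. If $w\ge1/n$, integration over $[w,3w/2]$ and \eqref{eq:haz} give $H(r)\ge nw/18\ge1/18$. The upper half is treated in the same way, and all three claims follow.
\end{proof}

\begin{lemma}\label{lem:IH}
Let the errors follow $F_k^{\xi_k}$, and let $H_k$ be computed from $F_k$. Then $I_k(r)\ge cH_k(r)$. Under the first condition in \eqref{eq:comp}, also $I_\cA(r)\ge c\sum_{k\in\cA}H_k(r)$.
\end{lemma}

\begin{proof}
First take $\xi=0$. Let $U_1<U_2$ be the two smallest of $m=2^j$ uniform variables. Their joint density is at least $m^2/(2e)$ on $\{0<u_1<u_2\le1/m\}$. On $[1/(4m),1/m]$, we have $\phi\ge h(1/m)/(4m)$. Therefore $F^{-1}(U_2)-F^{-1}(U_1)=\int_{U_1}^{U_2}du/\phi(u)\le r$ on the event
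\[
\frac1{4m}\le U_1\le\frac1{2m},\qquad U_2-U_1\le\frac{1\wedge rh(1/m)}{4m}.
\]
Together with the same argument in the upper tail, this gives
\begin{equation}\label{eq:pi}
\pi_{kj}(r)\ge cq_{kj},\qquad q_{kj}=1\wedge r\bar h_k(2^{-j}).
\end{equation}
Trimming replaces $\phi(u)$ by $\phi(\xi\tau+(1-\xi)u)/(1-\xi)$, which is at least $\phi(u)$ by concavity. So \eqref{eq:pi} holds for every $\xi$.

The intervals $[2^{-j-2},2^{-j}]$ with $m_{kj}\ge1$ cover $[1/n_k,1/2]$. On such an interval, $h_k\le8h_k(2^{-j})$ by \eqref{eq:haz}, and $m_{kj}\ge n_k2^{-j-2}$. Hence $H_k(r)\le C\sum_jm_{kj}q_{kj}^2$, which proves the first claim. Under \eqref{eq:comp}, every source has $\pi_{kj}(r)\ge c\max_{k'\in\cA}q_{k'j}$. Substituting in \eqref{eq:info} gives $I_\cA(r)\ge c\sum_{k\in\cA}\sum_jm_{kj}q_{kj}^2$ and the second claim.
\end{proof}

Let $\Ent$ denote differential entropy. For a random vector with density $q$, let $\FI=4\int\|\nabla\sqrt q\|^2$ be its Fisher information. Let $Z$ be an independent standard Gaussian vector. For $\eps$ with a bounded density and finite variance, de Bruijn's identity \citep[see][]{Barron} states that
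\begin{equation}\label{eq:debruijn}
\Ent(\eps+\varrho Z)-\Ent(\eps)=\int_0^\varrho\sigma\FI(\eps+\sigma Z)\,d\sigma .
\end{equation}
Adding independent noise does not increase $\FI$.

\begin{lemma}\label{lem:ent}
Let $H(r)<n/2$ and $0<t\le1$.
\begin{enumerate}
\item[(a)] If $\eps\in\R^n$ has i.i.d.\ entries from $F$, then $\Ent(\eps+trZ)-\Ent(\eps)\le8t\{H(r)+2\}$.
\item[(b)] There is a distribution for $\xi$ on $[0,2/n]$ such that, if the entries of $\eps$ are i.i.d.\ from $F^\xi$ given $\xi$, then $\Ent(\eps+trZ)-\Ent(\eps)\le CtH(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider one coordinate, and write $h$ for $h\circ F$. For $\sigma>0$, put $\psi=f\wedge(F/\sigma)\wedge\{(1-F)/\sigma\}$. This function is locally Lipschitz inside the support and tends to zero at its ends. Almost everywhere,
\[
|\psi'|\le f\cdot(h\wedge\sigma^{-1}),\qquad 0\le f-\psi\le f\cdot1(\sigma h>1).
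\]
In particular, $\psi$ is absolutely continuous on $\R$. With $\varphi_\sigma$ the $N(0,\sigma^2)$ density, $(f*\varphi_\sigma)'=\psi'*\varphi_\sigma+(f-\psi)*\varphi_\sigma'$. The score of $\eps_1+\sigma Z_1$ is therefore the conditional expectation, given $\eps_1+\sigma Z_1$, of
\[
\frac{\psi'(\eps_1)}{f(\eps_1)}-\Big\{1-\frac{\psi(\eps_1)}{f(\eps_1)}\Big\}\frac{Z_1}\sigma .
\]
The two terms are orthogonal. By Jensen's inequality and summation over coordinates, $\sigma^2\FI(\eps+\sigma Z)\le2\bar H(\sigma)$. For $\sigma\le r$, Lemma \ref{lem:scale} bounds this by $8(\sigma/r)\bar H(r)$. Now apply \eqref{eq:debruijn}.

(b) If $H(r)\ge1/18$, take $\xi=0$ and use (a). Otherwise Lemma \ref{lem:scale} gives $H(r)=nr^2\int_{1/n}^{1-1/n}h^2$. Give $\xi$ a density on $[1/n,2/n]$ proportional to $(1-\xi)^n(n\xi-1)$. Put
\[
T(x)=\frac{F(x)}\tau\wedge\frac{1-F(x)}{1-\tau},\qquad\chi(e)=1\wedge\big\{n\min_iT(e_i)-1\big\}_+ .
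\]
The density of $F^\xi$ is $f\cdot1(T\ge\xi)/(1-\xi)$. Integrating over $\xi$ shows that $\eps$ has density
\[
q(e)=c_n\chi(e)^2\prod_if(e_i),\qquad c_n\le(1-2/n)^{-n}\le16 .
\]
The function $\sqrt q$ is Lipschitz and vanishes unless all $T(e_i)\ge1/n$. We have $|f'/f|\le h\circ F$ and $|T'|\le T\cdot(h\circ F)$. Consequently, almost everywhere,
\[
|\partial_i\chi(e)|\le2h(F(e_i))\,1\{T(e_i)\ge1/n\}.
\]
The product rule now gives
\[
\FI(\eps)\le Cn\int_{\tau/n}^{1-(1-\tau)/n}h^2\le Cn\int_{1/n}^{1-1/n}h^2=\frac{CH(r)}{r^2},
\]
where the second inequality uses \eqref{eq:haz} with $w=1/n$. By \eqref{eq:debruijn}, the entropy increases by at most $t^2r^2\FI(\eps)/2\le CtH(r)$.
\end{proof}

\medskip\noindent\emph{Proof of part (a).} For an integer $1\le q\le s$, take $q$ disjoint sets of $P=\lfloor p/q\rfloor$ coordinates. Assumption \ref{A3} gives $P\ge2^8$ and $\log P\ge cL$. Let $\vartheta$ have one entry $\pm1$ in each set, with independent uniform positions and signs, and zeros elsewhere.

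If $\|\vartheta-v\|^2\le q/8$, then $\vartheta$ differs from the possible value nearest to $v$ in at most $q/4$ of the sets. Such a ball thus has prior probability at most $2^q(2P)^{-3q/4}\le P^{-q/2}$. Suppose the mutual information between $\vartheta$ and the data is at most $(q/8)\log P$. Fano's inequality then gives, for any estimator,
\begin{equation}\label{eq:fano}
\P\big(\|\widetilde\vartheta-\vartheta\|^2\le q/8\big)\le\frac{(q/8)\log P+\log2}{(q/2)\log P}\le\frac12 .
\end{equation}

Consider a site with standard Gaussian design $X$ and coefficient $\beta=\varrho\vartheta/\sqrt q$. Then $X\beta\sim N(0,\varrho^2I)$, so the information that this site carries about $\vartheta$ is
\[
\Ent(y\mid X)-\Ent(\eps)\le\Ent(\eps+\varrho Z)-\Ent(\eps).
\]
We draw the $\xi_k$ independently of each other and of $\vartheta$. The sites are then independent given $\vartheta$, and the total information is at most the sum of these bounds.

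For $r_1$, take $q=s$ and $\beta^{(k)}=tr_1\vartheta/\sqrt s$ for all $k$. By continuity, $\sum_kH_k(r_1)=sL$, so each $H_k(r_1)<n_k/2$. Lemma \ref{lem:ent}(b) bounds the information by $CtsL$. With all $\xi_k=0$, Lemma \ref{lem:ent}(a) bounds it by $8t(sL+2K+2)$, which is also at most $CtsL$ if $K\le\kappa sL$. For a small constant $t$, \eqref{eq:fano} shows that the error exceeds $tr_1/\sqrt8$ with probability at least $1/2$.

For $r_2$, we may assume $d>0$. Take $q=s\wedge\lfloor d^2/r_2^2\rfloor\ge1$. Let $\beta^{(0)}=tr_2\vartheta/\sqrt q$, let the source coefficients be zero, and let all $\xi_k=0$. The contrasts have $\ell_1$ norm $tr_2\sqrt q\le d$. Only the target carries information, and $H_0(r_2)\le L(s\wedge d^2/r_2^2)\le2qL<n_0/2$. Lemma \ref{lem:ent}(a) and \eqref{eq:fano} show that, for small $t$, the error exceeds $tr_2/\sqrt8$ with probability at least $1/2$.

These probabilities are averages over a prior, so each bound holds at some fixed coefficients and trimming levels. Using the construction for the larger of $r_1$ and $r_2$ proves (a).

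\medskip\noindent\emph{Proof of part (b).} Let $r=Mr_*$ for a large constant $M$, and take $C_*\ge2M$. By Lemma \ref{lem:scale}, either $H_k(r)\ge n_k/2$ or $H_k(r)\ge cMH_k(r_*)$. Hence
\begin{equation}\label{eq:grow}
H_k(r)\ge cM\{H_k(r_*)\wedge sL\}.
\end{equation}
If $H_0(r_*)\ge sL/2$, then \eqref{eq:grow} and Lemma \ref{lem:IH} give condition (i) of Theorem \ref{thm:upper}.

Otherwise $\sum_{k\in\cA}H_k(r_*)\ge sL/2$, and \eqref{eq:grow} gives $\sum_{k\in\cA}H_k(r)\ge cMsL$. If $K\le\kappa$, let $\cS$ consist of the source with the largest $H_k(r)$. Under \eqref{eq:comp}, let $\cS=\cA$. In both cases Lemma \ref{lem:IH} gives $I_\cS(r)\ge cMsL$. If $d\le r$, condition (ii) holds.

It remains to treat $d>r$. The definition of $r_2$ gives $L(s\wedge d^2/r_*^2)\le H_0(r_*)<sL/2$. Therefore $d^2/r^2<s$ and $H_0(r_*)\ge M^2Ld^2/r^2$. This yields the requirement on $I_0(r)$ in (iii). For a single source, the requirement on $I_\cS(r)$ follows from $d^2/r^2<s$. Under \eqref{eq:comp}, it follows from
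\[
I_\cA(r)\ge c\sum_{k\in\cA}H_k(r_*)\ge cKH_0(r_*)\ge cM^2KLd^2/r^2 .
\]
Theorem \ref{thm:upper} now proves (b).\qed

\subsection{Proof of Corollary \ref{cor:edge}}

For $r\le1$,
\[
H_k(r)\asymp n_k\int_{1/n_k}^{1/2}\big(1\wedge r^2u^{-2/\alpha}\big)\,du\asymp(n_kr^\alpha)\wedge\big(n_k^{2/\alpha}r^2\big).
\]
Since $n\ge n_0$ and the $\bar h_k$ are comparable, \eqref{eq:comp} holds after enlarging $\kappa$. Solving $K\{(nr^\alpha)\wedge(n^{2/\alpha}r^2)\}\asymp sL$ shows that $r_1^2$ has the order of the first two terms of \eqref{eq:edge}. For $r\le d$, the threshold $L(s\wedge d^2/r^2)$ in \eqref{eq:rstar} is at least one, so the relevant branch of $H_0$ is $n_0r^\alpha$. Solving $n_0r^\alpha\asymp L(s\wedge d^2/r^2)$ and capping the solution at $d$ gives the last term.\qed

\end{document}
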